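# The sharp order of flatness of accretive mappings in atomless $L^p$ spaces, with application to systems of variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the hybrid steepest-descent methods of Ceng, Liou, Wen and Lo, a general system of variational inequalities and infinitely many fixed point constraints enter only through the residuals of nonexpansive mappings. We ask how fast the supremum of such a residual over a small ball can vanish at a solution. In a Hilbert space it can vanish to infinite order. We prove that in a real atomless $L^p$ space, $2<p<\infty$, unless every point is feasible, the largest possible order is exactly
$$d_p=1+M_p^{-2},\qquad M_p=\max_{0\le t\le1}\frac{|t-t^{p-1}|}{1+t^p}.$$
Thus it is $9$ in $L^4$ and $5$ in $L^6$. The proof rests on a doubling inequality for all Lipschitz accretive mappings in atomless $L^p$, $1<p<\infty$, $p\ne2$. In these spaces it also follows that a nonexpansive mapping on a connected open set is the identity if it agrees with the identity to order greater than $d_p$ at one point, and that an everywhere defined continuous accretive mapping grows at most like $\|x\|^{d_p}$ times a power of $\log\|x\|$. The exponent $d_p$ is optimal in each statement.

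**Keywords:** System of variational inequalities, accretive mapping, nonexpansive mapping, unique continuation, hybrid steepest-descent method.

**2020 MSC:** 47H06, 47H09, 47J20, 46E30.

## 1. Introduction and formulations

Let $X$ be a real smooth Banach space with normalized duality mapping $j$. A mapping $\Phi$ from a subset of $X$ into $X$ is *accretive* if $\langle\Phi x-\Phi y,j(x-y)\rangle\ge0$ for all $x,y$ in its domain. It is *$\alpha$-inverse-strongly accretive* if this pairing is at least $\alpha\|\Phi x-\Phi y\|^2$. If $T$ is nonexpansive, its *residual* $I-T$ is Lipschitz and accretive.

Given a closed convex set $C\subset X$, mappings $A,B:X\to X$ and numbers $\lambda,\mu>0$, the general system of variational inequalities (GSVI) asks for $(x^*,y^*)\in C\times C$ with
$$\begin{cases}\langle\lambda Ay^*+x^*-y^*,j(x-x^*)\rangle\ge0,&\forall x\in C,\\ \langle\mu Bx^*+y^*-x^*,j(x-y^*)\rangle\ge0,&\forall x\in C.\end{cases}\tag{1.1}$$
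When there is a sunny nonexpansive retraction $\Pi_C$ of $X$ onto $C$, Yao et al. [13] identified the first components of the solutions with the fixed points of $G=\Pi_C(I-\lambda A)\Pi_C(I-\mu B)$.

Ceng, Liou, Wen and Lo [7] added nonexpansive mappings $T_i:C\to C$, $i\ge1$, and solved a hierarchical variational inequality over
$$\mathcal F=\mathrm{Fix}(G)\cap\bigcap_{i\ge1}\mathrm{Fix}(T_i).$$
Their methods use the mappings of Buong and Phuong [5],
$$V_k=T^1T^2\cdots T^k,\qquad T^i=(1-\alpha_i)I+\alpha_iT_i,\qquad V=\lim_kV_k.$$
All that these methods learn about $\mathcal F$ is contained in the residuals $I-V_kG$. This raises the following question.

*If $\mathcal F\ne X$, to what order can $I-VG$ vanish at a point of $\mathcal F$?*

Two familiar cases suggest that there is no restriction.

**Special case 1.** Let $X$ be a Hilbert space, $C=X$, $B=0$, $T_i=I$ and $Ax=e^{-1/\|x\|}x$. The derivative of $A$ is symmetric with spectrum in $[0,1]$, so $A$ is inverse-strongly accretive. Here $\mathcal F=\{0\}$, and the residual $\lambda A$ vanishes to infinite order.

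**Special case 2.** Let $X=C=\ell_p$ and $A=B=0$. Let $T_1$ replace the first coordinate $x_1$ by $\min\{x_1,1\}$, and let $T_i=I$ for $i>1$. Then $\mathcal F\ne X$, but the residual is zero on the unit ball.

In this paper we show that in $L^p[0,1]$, $p>2$, the answer is a finite number, and that this number is $d_p$ (Theorem 3.9). The reason is that in atomless $L^p$ spaces with $1<p<\infty$, $p\neq2$, Lipschitz accretive mappings obey a growth estimate like that of polynomials. For every $d>d_p$,
$$\sup_{\|x-z\|\le R}\|\Phi x-\Phi z\|\le K(p,d)\Big(\frac Rr\Big)^d\sup_{\|x-z\|\le r}\|\Phi x-\Phi z\|,\qquad0<r\le R,\tag{1.2}$$
whenever $\Phi:X\to X$ is Lipschitz and accretive. The constant does not depend on $\Phi$. Theorem 3.5 gives a stronger, local form of (1.2), from which we derive unique continuation and growth theorems. These go beyond the qualitative rigidity results recalled in Section 2 by determining the optimal exponent.

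## 2. Preliminaries and algorithms

We write $\mathbb B(z,r)$ for a closed ball. An *atomless $L^p$ space* is a real space $L^p(\nu)$ with $\nu$ nonzero, $\sigma$-finite and atomless. We put $p'=p/(p-1)$ and $Jt=|t|^{p-1}\operatorname{sgn}t$, and apply $J$ pointwise to functions. Then $j(x)=\|x\|^{2-p}Jx$ for $x\neq0$, so accretivity can be tested with $J$.

**Lemma 2.1** ([12]). *Let $1<p<\infty$ and $q=\min\{p,2\}$. There is $c_p$ such that*
$$\|h+y\|^q\le1+q\langle y,Jh\rangle+c_p\|y\|^q\qquad(h,y\in L^p,\ \|h\|=1).$$

The constraints in [7] satisfy the following hypothesis, whose geometric part holds in $L^p$ for $2\le p<\infty$.

**(H)** The space $X$ is strictly convex and 2-uniformly smooth with smoothness constant $\kappa$, and $C$ is a closed convex sunny nonexpansive retract of $X$. The mappings $A,B:X\to X$ are $\alpha$- and $\beta$-inverse-strongly accretive, $0<\lambda<\alpha/\kappa^2$ and $0<\mu<\beta/\kappa^2$. The $T_i:C\to C$ are nonexpansive, the weights $\alpha_i\in(0,1)$ are summable, and $\mathcal F\ne\emptyset$.

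**Lemma 2.2** ([5], [13], [7, Proposition 3.5]). *Under* (H), *the mappings $V_kG$ are nonexpansive on $X$, fix every point of $\mathcal F$, and converge pointwise to $VG$. Moreover, $\mathrm{Fix}(VG)=\mathcal F$.*

The explicit method of [7] can be written so as to display the residual.

**Algorithm 2.3** ([7, (3.15)]). Starting from $x_1\in X$, put
$$x_{k+1}=x_k-\gamma_k\lambda_kFx_k-(1-\gamma_k)(1-\beta_k)(x_k-V_kGx_k).$$

For suitable strongly accretive $F$ and suitable control sequences, it is shown in [7] that $x_k$ converges strongly to the point $x^*\in\mathcal F$ satisfying $\langle Fx^*,j(x-x^*)\rangle\ge0$ for all $x\in\mathcal F$.

Nonexpansive mappings have long been known to be scarce outside Hilbert space. De Figueiredo and Karlovitz [8] proved that, in dimension at least three, the radial retraction onto the unit ball is nonexpansive only for inner product norms. Bruck [4] treated retractions onto smooth bounded convex bodies, and Beauzamy and Maurey [2] studied the related minimal points and optimal sets. The case of a residual that is exactly zero on a ball belongs to this circle of ideas, and we do not claim it as new.

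Benyamini and Lin [3] proved that $\|I+L\|>1$ for every nonzero compact linear operator $L$ on $L^p[0,1]$, $1<p<\infty$, $p\ne2$. The recent preprint [14] contains a nonlinear result of this kind, on the constancy of continuous locally compact accretive mappings. For Lipschitz mappings in scalar atomless $L^p$, Theorem 3.5 gives a quantitative form of that conclusion. As to growth, the classical result is local boundedness at interior points of the domain [9].

For a set-valued operator $\Phi$, put $|\Phi x|=\inf\{\|y\|:y\in\Phi x\}$, with value $+\infty$ off the domain.

**Lemma 2.4** ([1, Chapter II], [10]). *Let $X^*$ be uniformly convex and let $\Phi$ be m-accretive in $X$. The Yosida approximations $\Phi_t=t^{-1}(I-(I+t\Phi)^{-1})$, $t>0$, are Lipschitz and accretive on $X$, and $|\Phi x|=\sup_t\|\Phi_tx\|$ for every $x\in X$. Every continuous accretive mapping $X\to X$ is m-accretive.*

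The constant $M_p$ is the numerical radius of the quarter turn of $\ell_p^2$ and is familiar from the theory of the numerical index [11]. With $u=t^{-1}-t$, the quotient defining it equals $u/(u^2+2)$ for $p=4$ and $u/(u^2+1)$ for $p=6$. Hence $d_4=9$ and $d_6=5$.

**Lemma 2.5.** *Let $1<p<\infty$, $p\ne2$, and $M=M_p$.*

(i) *For unit vectors $x,h\in L^p$, we have $\langle h,Jx\rangle\langle x,Jh\rangle\ge-M^2$.*

(ii) *There is a random variable $\Xi$ with two values $\xi_-<0<\xi_+$ such that*
$$\mathbb E\Xi=M,\qquad\mathbb EJ\Xi=-M,\qquad\mathbb E|\Xi|^p=1.$$

*Proof.* Pointwise, $|hJx-xJh|\le M(|x|^p+|h|^p)$. So the two factors in (i) differ by at most $2M$, and their product is at least $-M^2$.

Let $t\in(0,1)$ attain the maximum defining $M$. Give the values $t$ and $-1/t$ the probabilities $1/(1+t^p)$ and $t^p/(1+t^p)$, respectively. This variable or its negative satisfies (ii). □

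## 3. Residual estimates and rigidity criteria

Throughout this section $1<p<\infty$, $p\ne2$, and $M=M_p$. We measure a mapping at scale $r$ by
$$\omega_\Phi(z,r)=\inf_Q\ \sup_{\|v\|=1}\ \min_{y\in Q}\ \langle\Phi(z+rv)-y,Jv\rangle,$$
where $Q$ runs over the nonempty finite subsets of the space. Adding a constant to $\Phi$ does not change $\omega_\Phi(z,r)$. This number is at most each of
$$\sup_{\|x-z\|=r}\|\Phi x\|,\qquad\sup_{\|v\|=1}\langle\Phi(z+rv)-\Phi z,Jv\rangle,\qquad\chi\big(\Phi(\mathbb B(z,r))\big),\tag{3.1}$$
where $\chi$ is the Hausdorff measure of noncompactness.

We shall average $\Phi$ over rearrangements, bound the growth of the average along one heavy-tailed ray, and then show that this ray controls the original mapping.

The first four statements concern a model space. Let $\Omega=\{1,\dots,n\}\times[0,1)$ carry the product of a probability with positive weights and Lebesgue measure. Let $\iota$ be the first coordinate, and call its level sets *fibres*. Any joint law of $\iota$ and countably many real random variables can be realized on $\Omega$, and we use this freely.

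For $b\ge p$, let $Z$ be independent of $\iota$, with density $\frac b2|t|^{-b-1}$ on $\{|t|\ge1\}$. Except in Lemma 3.3 we take $b>p$, so that $\|Z\|^p=b/(b-p)$. Fix a Lipschitz accretive mapping
$$\Phi:\mathbb B(0,2\|Z\|)\subset L^p(\Omega)\to L^p(\Omega),\qquad\Phi0=0.$$

The structure of rearrangement-invariant mappings in parts (ii) and (iii) below is known; see [6]. We include the proofs.

**Lemma 3.1.** *There is a Lipschitz accretive mapping $\Psi$ on the same ball, with $\Psi0=0$, such that the following hold for $x$ in the ball and $f\in L^{p'}(\Omega)$.*

(i) *If $x$ and $f$ are functions of $\iota$, then $\langle\Psi x,f\rangle=\langle\Phi x,f\rangle$.*

(ii) *The number $\langle\Psi x,f\rangle$ depends only on the joint law of $(\iota,x,f)$.*

(iii) *$\langle\Psi x,f\rangle=\langle\Psi x,\mathbb E[f\mid\iota,x]\rangle$.*

(iv) *If $x$ takes both signs with positive probability in every fibre, there is a function $c$ of $\iota$ with $(\Psi x-c)\,x\ge0$ almost surely.*

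(v) *If $\|x\|=r>0$ and $\mathbb E[Jx\mid\iota]=0$, then $\langle\Psi x,Jx\rangle\le r^{p-1}\omega_\Phi(0,r)$.*

*Proof.* Let $\Gamma_k$ be the finite group which permutes, by translations, the $2^k$ dyadic intervals of each fibre separately. Then $\Gamma_k\subset\Gamma_{k+1}$. With a Banach limit LIM, define $\Psi x\in L^p(\Omega)$ by
$$\langle\Psi x,f\rangle=\mathrm{LIM}_k\frac1{|\Gamma_k|}\sum_{g\in\Gamma_k}\langle\Phi(x\circ g),f\circ g\rangle.$$
Composition with $g$ is isometric and commutes with $J$. Therefore $\Psi$ is Lipschitz and accretive, $\Psi0=0$, and (i) holds. Also $\langle\Psi(x\circ g),f\circ g\rangle=\langle\Psi x,f\rangle$ for $g\in\bigcup_k\Gamma_k$.

Let us prove (ii). Suppose $(\iota,x,f)$ and $(\iota,x',f')$ have the same law. Approximate both pairs by applying to them one finitely valued Borel map. Corresponding level sets then have equal measures in each fibre. Approximate the two partitions by dyadic partitions in which corresponding sets contain equally many intervals in each fibre. A member $g$ of some $\Gamma_k$ matches these partitions. Thus $(x\circ g,f\circ g)$ can be made arbitrarily close to $(x',f')$ in $L^p\times L^{p'}$, and (ii) follows by continuity.

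For (iii), take $x',f_1,f_2,\dots$ such that each $(\iota,x',f_l)$ has the law of $(\iota,x,f)$ and the $f_l$ are conditionally independent given $(\iota,x')$. By (ii),
$$\langle\Psi x,f\rangle=\Big\langle\Psi x',\frac1N\sum_{l\le N}f_l\Big\rangle.$$
The averages converge in $L^{p'}$ to $\mathbb E[f_1\mid\iota,x']$. A second use of (ii) gives (iii).

Suppose (iv) fails. Then some fibre contains sets $S_+,S_-$ of equal positive measure such that, for a number $t$,
$$x>0,\ \Psi x<t\ \text{ on }S_+,\qquad x<0,\ \Psi x>t\ \text{ on }S_-.$$
Let $g$ be a measure-preserving involution which exchanges these sets and fixes the rest. Put $h=J(x-x\circ g)$. Since $h\circ g=-h$, accretivity and (ii) give
$$0\le\langle\Psi x-\Psi(x\circ g),h\rangle=2\langle\Psi x,h\rangle=2\langle\Psi x-t,h\rangle<0,$$
a contradiction.

For (v), fix a finite set $Q$ and let $a_Q$ be the corresponding supremum in the definition of $\omega_\Phi(0,r)$. With $f=Jx$,
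$$\langle\Phi(x\circ g),f\circ g\rangle\le r^{p-1}a_Q+\sum_{y\in Q}|\langle y,f\circ g\rangle|.$$
It suffices to see that the average of $|\langle y,f\circ g\rangle|$ over $\Gamma_k$ tends to zero when $\mathbb E[f\mid\iota]=0$. For dyadic step functions $y,f$ and large $k$, the variance formula for a random permutation bounds the mean square by $\|y\|_\infty^2\|f\|_\infty^2/(2^k-1)$. The general case follows by density. □

Define
$$m(r)=\langle\Psi(rZ),JZ\rangle,\qquad0\le r\le2.$$
This function is Lipschitz and nonnegative. By Lemma 3.1 (ii), it does not depend on the realization of $Z$.

**Lemma 3.2.** *Let $d=(1+b-p)d_p$. Then $m(1)\le s^{-d}m(s)$ for $0<s\le1$.*

*Proof.* Fix $0<r\le1$. Take $\Xi$ from Lemma 2.5, independent of $(\iota,Z)$. For small $\varepsilon>0$ put $\gamma=1+b-p$ and
$$Y=(1+\varepsilon\Xi)Z,\qquad\rho=\big(\mathbb E(1+\varepsilon\Xi)^b\big)^{1/b},\qquad a=-\rho^{-b}\,\mathbb E\big[(1+\varepsilon\Xi)^\gamma J\Xi\big].$$
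Accretivity and Lemma 3.1 (iii) give
$$\langle\Psi(rY),J(\Xi Z)\rangle\ge\langle\Psi(rZ),J(\Xi Z)\rangle=-Mm(r).\tag{3.2}$$

Let us bound the left side from above. We have $J(\Xi Z)=\Theta\,JY$, where $\Theta=(1+\varepsilon\Xi)^{1-p}J\Xi$. Given $\Xi$, the variable $Y$ has density
$$\tfrac b2(1+\varepsilon\Xi)^b|t|^{-b-1}\quad\text{on }\{|t|\ge1+\varepsilon\Xi\}.$$
Hence $\mathbb E[\Theta\mid\iota,Y]=-a$ on the event $\{|Y|\ge1+\varepsilon\xi_+\}$. Off this event $\Xi=\xi_-$, so $\Theta$ takes the smaller of its two values, which is at most their weighted mean $-a$. Thus
$$\mathbb E[\Theta\mid\iota,Y]=\theta(|Y|)\le-a$$
for a bounded function $\theta$.

Choose $c$ for $rY$ as in Lemma 3.1 (iv). Since $Y$ is symmetric and independent of $\iota$, the function $c$ pairs to zero with both $JY$ and $\theta(|Y|)JY$. Therefore
$$\langle\Psi(rY),J(\Xi Z)\rangle=\langle\Psi(rY)-c,\theta(|Y|)JY\rangle\le-a\langle\Psi(rY),JY\rangle.$$
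Together with (3.2), this yields
$$a\langle\Psi(rY),JY\rangle\le Mm(r).\tag{3.3}$$

Next we compare $Y$ with a multiple of $Z$. For $t\ge1+\varepsilon\xi_+$,
$$\mathbb P(|Y|>t)=\rho^bt^{-b}=\mathbb P(\rho|Z|>t).$$
Let $Z'$ be the increasing function of $Y$ which has the law of $Z$. It is independent of $\iota$, and $Y=\rho Z'$ outside an event of probability $O(\varepsilon)$. On that event the two variables have the same sign and moduli in $[1+\varepsilon\xi_-,1+\varepsilon\xi_+]$. Consequently
$$\|Y-\rho Z'\|_p=O(\varepsilon^{1+1/p}),\qquad\|JY-J(\rho Z')\|_{p'}=O(\varepsilon^{1+1/p'}).$$
As $\Psi$ is Lipschitz, (3.3) becomes
$$a\rho^{p-1}m(\rho r)\le Mm(r)+o(\varepsilon).$$

By Lemma 2.5 (ii), $\rho=1+M\varepsilon+O(\varepsilon^2)$ and
$$a\rho^{p-1}=(1-\gamma M\varepsilon)(M-\gamma\varepsilon)+O(\varepsilon^2)=M(1-dM\varepsilon)+O(\varepsilon^2).$$
Letting $\varepsilon\downarrow0$, we get $rm'(r)\le d\,m(r)$ wherever $m$ is differentiable. So $r^{-d}m(r)$ is nonincreasing on $(0,1]$. □

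**Lemma 3.3.** *There is $\eta=\eta(p)\in(0,\frac12)$ with the following property. For $b\in[p,p+\eta]$ and $y,\theta_1,\theta_{-1}\in[-\eta,\eta]$, one can couple $Z$ with a uniformly distributed sign $\sigma\in\{-1,1\}$ so that*
$$\mathbb E\big[J(Z-y-\sigma/2)\mid\sigma\big]=\theta_\sigma.$$

*Proof.* We seek $\mathbb P(\sigma=\pm1\mid Z)=\frac12(1\pm\varphi(Z))$ with $|\varphi|\le1$. The requirements are the three equations
$$\mathbb E\varphi(Z)=0,\qquad\mathbb E\big[(1\pm\varphi(Z))\,J(Z-y\mp\tfrac12)\big]=\theta_{\pm1}.\tag{3.4}$$
Only moments of order $p-1$ occur, so these make sense also for $b=p$.

First let $b=p$, $y=0$ and $\varphi=t\operatorname{sgn}$. The first equation holds, and the other two left sides are opposite to each other. The one with the upper signs is negative at $t=0$ and positive at $t=1$. So both vanish at some $t_0\in(0,1)$.

The functions $1$, $J(u-\frac12)$ and $J(u+\frac12)$ are linearly independent on $[1,\infty)$. Indeed, the derivatives of the last two are not proportional, because $p\ne2$. Hence there are bounded functions $\varphi_1,\varphi_2,\varphi_3$ whose pairings with these three functions, under the law of $Z$, form an invertible matrix.

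Substitute $\varphi=t_0\operatorname{sgn}+\sum_la_l\varphi_l$ into (3.4). This gives a linear system for $(a_1,a_2,a_3)$ whose coefficients depend continuously on $(b,y,\theta_1,\theta_{-1})$. At $(p,0,0,0)$ it is invertible and has solution zero. For nearby parameters the solution is small enough that $|\varphi|\le1$. □

**Proposition 3.4.** *There is $K_0=K_0(p)$ such that, if $p<b\le p+\eta$ and $x_0,f$ are functions of $\iota$ with $|x_0|\le\eta/2$ and $|f|\le1$, then*
$$\langle\Phi x_0,f\rangle\le K_0\,m(1).$$

*Proof.* The function $h(t)=\frac12[J(t+\frac12)+J(t-\frac12)]$ is odd, continuous and strictly increasing. Put $\eta_1=h(\eta/2)$, and choose a function $t$ of $\iota$ with $|t|\le\eta/2$ and $h(t)=\eta_1f$.

Apply Lemma 3.3 in each fibre, with $y=x_0+t$ and $\theta_{\pm1}=\eta J(t\pm\frac12)$. Put $x_1=x_0+t+\sigma/2$. Then $|x_1|\le1\le|Z|$, and
$$\mathbb E[J(x_1-x_0)\mid\iota]=\eta_1f,\qquad\mathbb E[J(Z-x_1)\mid\iota,x_1]=\eta J(x_1-x_0).$$
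Choose $c$ for $Z$ as in Lemma 3.1 (iv). Using Lemma 3.1 (iii) and accretivity alternately, we obtain
$$\begin{aligned}\eta\eta_1\langle\Psi x_0-c,f\rangle&=\eta\langle\Psi x_0-c,J(x_1-x_0)\rangle\\&\le\eta\langle\Psi x_1-c,J(x_1-x_0)\rangle\\&=\langle\Psi x_1-c,J(Z-x_1)\rangle\\&\le\langle\Psi Z-c,J(Z-x_1)\rangle\\&\le2^{p-1}\,\mathbb E\big[|\Psi Z-c|\,|Z|^{p-1}\big]=2^{p-1}m(1).\end{aligned}$$
The last equality uses $(\Psi Z-c)Z\ge0$ and $\langle c,JZ\rangle=0$.

The same argument applies to $(0,-f)$ in place of $(x_0,f)$. Both signs can be coupled to one realization of $Z$, so the function $c$ is the same in the two estimates. Adding them and using Lemma 3.1 (i) gives the claim with $K_0=2^p/(\eta\eta_1)$. □

We now leave the model space and prove the main inequality. Put $e_p=(d_p+p-1)/p$.

**Theorem 3.5.** *Let $X$ be an atomless $L^p$ space, $1<p<\infty$, $p\ne2$. Let $z\in X$ and $0<r\le R$.*

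(a) *For every $d>d_p$ there is $K=K(p,d)\ge1$ such that every Lipschitz accretive $\Phi:\mathbb B(z,KR)\to X$ satisfies*
$$\sup_{\|x-z\|\le R}\|\Phi x-\Phi z\|\le K\Big(\frac Rr\Big)^d\omega_\Phi(z,r).$$

(b) *There is $K=K(p)$ such that every Lipschitz accretive $\Phi:X\to X$ satisfies*
$$\sup_{\|x-z\|\le R}\|\Phi x-\Phi z\|\le K\Big(\frac Rr\Big)^{d_p}\Big(1+\log\frac Rr\Big)^{e_p}\omega_\Phi(z,r).$$

*Proof.* We may assume $z=0$ and $\Phi0=0$. Let $p<b\le p+\eta$, and put
$$N=\|Z\|=\Big(\frac b{b-p}\Big)^{1/p},\qquad\ell=\frac{4R}\eta.$$
Suppose $\Phi$ is defined on $\mathbb B(0,2N\ell)$. Let us show that $\omega_\Phi(0,r)\ge0$ and
$$\sup_{\|u\|\le R}\|\Phi u\|\le2^{p-1}K_0N^{p-1}\Big(\frac{N\ell}r\Big)^{(1+b-p)d_p}\omega_\Phi(0,r).\tag{3.5}$$

Take $\|u\|\le R$ and $\|v\|=1$, and let $w$ be the normalization of $|u|/R+|v|$. Then $|u|\le2Rw$ and $|v|\le2w$. We bound $\langle\Phi u,Jv\rangle$ using only these two inequalities. By continuity we may therefore assume that $u/w$ and $v/w$ take finitely many values on $\{w>0\}$.

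The probability $w^p\,d\nu$ is atomless. So there is a measure-preserving map $\pi$ from $\{w>0\}$ to a model space $\Omega$ whose first coordinate labels the joint level sets of $u/w$ and $v/w$. Define isometric embeddings of $L^p(\Omega)$ into $X$ and of $L^{p'}(\Omega)$ into $X^*$ by
$$Ux=w\,(x\circ\pi),\qquad Wf=w^{p-1}(f\circ\pi).$$
They satisfy $JU=WJ$. Hence
$$\Phi_0x=W^*\Phi(\ell Ux)$$
is Lipschitz and accretive on $\mathbb B(0,2N)\subset L^p(\Omega)$, with $\Phi_00=0$. Replacing a finite set $Q$ by $W^*Q$ shows that $\omega_{\Phi_0}(0,r/\ell)\le\omega_\Phi(0,r)$.

We have $u=\ell Ux_0$ and $Jv=2^{p-1}Wf$, where $x_0,f$ are functions of $\iota$ with $|x_0|\le\eta/2$ and $|f|\le1$. Let $m$ be the function associated with $\Phi_0$, and put $s=r/(N\ell)\le1$. Proposition 3.4 and Lemma 3.2 give
$$\langle\Phi u,Jv\rangle\le2^{p-1}K_0\,m(1)\le2^{p-1}K_0\,s^{-(1+b-p)d_p}m(s).$$
By Lemma 3.1 (v), $0\le m(s)\le N^{p-1}\omega_\Phi(0,r)$. This proves (3.5).

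For (a), fix $b$ so close to $p$ that $(1+b-p)d_p\le d$, and take $K\ge8N/\eta$ large enough.

For (b), choose $b-p=\eta/(1+\log(R/r))$. Then $N^p$ is at most a constant times $1+\log(R/r)$, and $(N\ell/r)^{b-p}$ is bounded by a constant. Both constants depend only on $p$, so (3.5) gives the assertion. □

**Corollary 3.6.** *Let $X$ be as in Theorem 3.5, let $D\subset X$ be open and connected, and let $\Phi:D\to X$ be locally Lipschitz and accretive. If, for some $z\in D$ and $d>d_p$,*
$$\liminf_{r\downarrow0}r^{-d}\omega_\Phi(z,r)<\infty,$$
*then $\Phi$ is constant. In particular, a nonexpansive $T:D\to X$ with $\|Tx-x\|=O(\|x-z\|^d)$ as $x\to z$ is the identity.*

*Proof.* Apply Theorem 3.5 (a) with an exponent in $(d_p,d)$ and a small fixed $R$. Letting $r\downarrow0$ along a suitable sequence shows that $\Phi$ is constant near $z$.

Let $D_0$ be the interior of $\{x\in D:\Phi x=\Phi z\}$, and let $z'\in D\cap\overline{D_0}$. Choose $R$ so that $\Phi$ is Lipschitz on $\mathbb B(z',2KR)\subset D$, and choose $z''\in D_0$ with $\|z''-z'\|<R/2$. The theorem at $z''$, with small $r$, shows that $\Phi$ is constant on $\mathbb B(z'',R)$. Hence $z'\in D_0$, and connectedness gives $D_0=D$.

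For the last assertion, take $\Phi=I-T$ and use (3.1). □

The same inequality restricts growth at infinity, where no Lipschitz assumption is needed.

**Theorem 3.7.** *Let $X$ be as in Theorem 3.5, and let $\Phi$ be an m-accretive operator whose domain is not meagre in $X$. Then the domain is all of $X$, the function $x\mapsto|\Phi x|$ is bounded on bounded sets, and*
$$|\Phi x|=O\big(\|x\|^{d_p}(\log\|x\|)^{e_p}\big)\qquad(\|x\|\to\infty).$$
*This applies, in particular, to every continuous accretive mapping $X\to X$.*

*Proof.* By Lemma 2.4, the sets $\{x:|\Phi x|\le n\}$ are closed, and their union is the domain. So one of them contains a ball $\mathbb B(z,r)$. For every $t>0$ we then have $\|\Phi_tz\|\le n$ and $\omega_{\Phi_t}(z,r)\le n$. Apply Theorem 3.5 (b) to $\Phi_t$ with $R=\max\{r,\|x-z\|\}$, and take the supremum over $t$. □

Next we show that the order $d_p$ is attained.

**Proposition 3.8.** *Let $X=L^p(\nu)$, $1<p<\infty$, $p\ne2$.*

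(i) *The continuous mapping $x\mapsto\|x\|^{d_p-1}x$ is accretive.*

(ii) *There is a Lipschitz accretive $A_0:X\to X$ with $0<\|A_0x\|\le\|x\|^{d_p}$ for $x\ne0$, such that $I-tA_0$ is nonexpansive for all small $t>0$. If $p>2$, then $A_0$ is $d_p^{-2}$-inverse-strongly accretive.*

*Consequently, $d_p$ cannot be replaced by a smaller number in Theorem 3.5, Corollary 3.6 or Theorem 3.7.*

*Proof.* Consider $x\mapsto\phi(\|x\|)x$, where $\phi$ is positive and $C^1$ on $(0,\infty)$, $\phi(0+)=0$, and $s(r)=r\phi'(r)/\phi(r)$ lies in $[0,M^{-2}]$. This mapping is $C^1$, with derivative zero at the origin. At $x=rv$, $\|v\|=1$, its derivative is
$$Lh=\phi(r)\big(h+s(r)\langle h,Jv\rangle v\big).$$
For $\|h\|=1$, Lemma 2.5 (i) gives
$$\langle Lh,Jh\rangle\ge\phi(r)\big(1-M^2s(r)\big),\qquad\|Lh\|\le d_p\,\phi(r).\tag{3.6}$$
Taking $\phi(r)=r^{d_p-1}$ and integrating along segments proves (i).

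For (ii), let $q=\min\{p,2\}$ and $A_0x=\phi(\|x\|)x$, where
$$\phi(r)=r^{d_p-1}\big(1+r^{(d_p-1)(q-1)}\big)^{-1/(q-1)}.$$
Then $0<\phi<1$ and $1-M^2s=\phi^{q-1}$. By (3.6), $A_0$ is Lipschitz and
$$\langle Lh,Jh\rangle\ge d_p^{-q}\|Lh\|^q\qquad(\|h\|=1).\tag{3.7}$$
Lemma 2.1 now gives
$$\|h-tLh\|^q\le1-\big(qtd_p^{-q}-c_pt^q\big)\|Lh\|^q\le1$$
for all small $t$, uniformly in $x$. So $I-tA_0$ is nonexpansive. If $p>2$, then $q=2$, and integrating (3.7) along a segment, with Jensen's inequality, gives
$$\langle A_0x-A_0y,j(x-y)\rangle\ge d_p^{-2}\|A_0x-A_0y\|^2.$$

Finally, $A_0$ shows optimality in Theorem 3.5 (fix $R$ and let $r\downarrow0$), $I-tA_0$ shows it in Corollary 3.6, and the mapping in (i) shows it in Theorem 3.7. □

We can now answer the question of Section 1.

**Theorem 3.9.** *Let $X$ be an atomless $L^p$ space, $2<p<\infty$. Assume* (H) *and $\mathcal F\ne X$.*

(i) *For every $d>d_p$ and $\varrho>0$ there are $c>0$ and $k_0$ such that, for $S=VG$ and for every $S=V_kG$ with $k\ge k_0$,*
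$$\sup_{\|x-z\|=r}\|x-Sx\|\ge cr^d\qquad(\|z\|\le\varrho,\ 0<r\le1).$$

(ii) *For every $x^*\in\mathcal F$ there is a dense $G_\delta$ set of directions $v\in X$ such that*
$$\limsup_{t\downarrow0}\,t^{-d}\|(I-VG)(x^*+tv)\|=\infty\qquad\text{for every }d>d_p.$$

*On the other hand, there are data satisfying* (H) *for which $\mathcal F=\{0\}$ and $\|x-VGx\|\le\lambda\|x\|^{d_p}$ for all $x\in X$.*

*Proof.* Choose $x^*\in\mathcal F$ and $u\notin\mathcal F$. By Lemma 2.2, there are $\delta>0$ and $k_0$ such that $\|u-Su\|\ge\delta$ for all the mappings $S$ in (i). Each $I-S$ is Lipschitz and accretive on $X$ and vanishes at $x^*$.

Put $R=1+\varrho+\|u\|+\|x^*\|$. Both $u$ and $x^*$ lie in $\mathbb B(z,R)$. So Theorem 3.5 (a) and (3.1) give
$$\delta\le2K\Big(\frac Rr\Big)^d\sup_{\|x-z\|=r}\|x-Sx\|,$$
which proves (i).

For rational $d>d_p$ and $n\ge1$, consider the open set
$$O_{d,n}=\{v\in X:\ \|(I-VG)(x^*+tv)\|>nt^d\text{ for some }t\in(0,1/n)\}.$$
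Let us show that it meets every ball $\mathbb B(v_0,\varepsilon)$. Fix $d'\in(d_p,d)$ and apply (i) with exponent $d'$, centre $x^*+tv_0$ and radius $t\varepsilon$. For small $t$, the resulting lower bound $c(t\varepsilon)^{d'}$ exceeds $nt^d$, as required. Baire's theorem, applied to the sets $O_{d,n}$, gives (ii).

For the last assertion, take $C=X$, $B=0$, $T_i=I$ and $A=A_0$ from Proposition 3.8, with $\alpha=d_p^{-2}$ and any admissible $\lambda,\mu,\alpha_i$. Then $I-VG=\lambda A_0$. □

**Remark 3.10.**

(i) Neither $p\ne2$ nor the absence of atoms can be dropped from Theorem 3.5, Corollary 3.6 or Theorem 3.9. Special case 1 covers $p=2$, and Special case 2 works on any atom.

(ii) Theorem 3.9 is not a pointwise error bound, and we claim no convergence rate for Algorithm 2.3. On $L^p[0,1]$, the pointwise formula $T_1x=x-xe^{-1/|x|}$ defines a nonexpansive mapping whose residual vanishes to infinite order at $0$ along every bounded direction. So "a dense $G_\delta$ set" cannot be replaced by "all nonzero directions".

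(iii) We have not determined whether the logarithmic factor in Theorems 3.5 (b) and 3.7 is necessary, or whether vanishing as $o(r^{d_p})$ already forces constancy.
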